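\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\hgt}{ht}

\title{Accrual in Strength-based Argumentation: Quasi-polynomial Compilation and the Monotone Complexity of Regular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Strength-based Argumentation Framework (StrAF), several attackers defeat an argument when an aggregate of their strengths reaches the strength of the target. We ask what it costs to eliminate such accruals, that is, to build a Dung framework whose complete extensions reproduce, up to auxiliary arguments, the weak complete extensions of the StrAF and their inclusions. For arbitrary polynomial-time collective attacks the cost can be $2^{n^{\Omega(1)}}$. We prove that it is quasi-polynomial for every symmetric, non-decreasing, polynomial-time aggregation operator. The reason is a theorem on Boolean functions: every regular function of $n$ variables (equivalently, every complete simple game) with a circuit of size $s$ has a monotone circuit of size $2^{O(\log^3 n)}s$. We also prove that the exponent $\log^3 n$ is optimal when the given circuit is used as a black box. As a by-product, every hierarchical access structure on $n$ parties has a perfect secret sharing scheme with shares of size $2^{O(\sqrt n\log^{3/2}n)}$.
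\end{abstract}

\section{Introduction}
Abstract argumentation \cite{Dung} describes a conflict by attacks between single arguments. It has long been argued that reasons also \emph{accrue}: arguments that fail separately may succeed together \cite{Verheij,Prakken}. Strength-based Argumentation Frameworks (StrAFs) \cite{Rossit} model this by giving each argument a numerical strength and combining the strengths of attackers with an operator $\oplus$. Bacquey, Mailly, Moraitis and Rossit \cite{Bacquey} developed their admissibility-based semantics. Their complexity bounds hold for general polynomial-time operators, while their encodings are specific to the sum. They leave open how StrAFs relate to other formalisms, in particular to frameworks with arbitrary collective attacks (SETAFs) \cite{Nielsen}.

We study this relation in terms of size. Can accrual be replaced by a moderate number of ordinary arguments, whatever the operator? Translations of SETAFs \cite{Flouris} start from a list of the attacking sets, which may be exponentially long. Translations that simulate a circuit gate by gate \cite{Brewka} work well for two-valued semantics. Under admissibility, however, an argument that is not accepted need not be defeated, so an attack does not act as a Boolean negation. We show that the size of a translation preserving the complete extensions and their inclusions is governed by \emph{monotone} circuit size. The functions that arise from symmetric non-decreasing operators are the \emph{regular} Boolean functions \cite{Crama}, also known as complete simple games and as hierarchical access structures \cite{Farras}.

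The question thus becomes how much negation helps in computing a regular function. For general monotone functions it helps exponentially \cite{Tardos}. The two closest positive results concern special classes. Berkowitz \cite{Berkowitz} showed that negation gives only polynomial savings for slice functions, which are trivial outside one Hamming level. Beimel and Weinreb \cite{BW} gave polynomial monotone circuits for weighted threshold functions, the case $\oplus=\sum$. We know of no earlier result of this kind for all regular functions.

Our main result, Theorem~\ref{thm:upper}, removes all negations from a circuit for a regular function at the price of a factor $2^{O(\log^3 n)}$. Hence a monotone lower bound that exceeds this factor, for any regular function, is also a lower bound for unrestricted circuits. Theorem~\ref{thm:lower} shows that the exponent $\log^3 n$ is optimal if the given circuit is treated as an oracle gate. We deduce a quasi-polynomial translation of StrAFs into Dung's frameworks for every symmetric, non-decreasing, polynomial-time operator. It covers the weak complete, preferred and stable semantics, with variants for the strong preferred and stable semantics. We also obtain subexponential secret sharing for all hierarchical access structures. For general access structures, the best bound known to us is $2^{0.496n+o(n)}$ \cite{Nir}.

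\section{Background Notions}
All frameworks are finite, and logarithms are in base $2$. We use the standard semantics of argumentation frameworks (AFs) \cite{Dung}. A \emph{complete labelling} of an AF gives each argument a value in $\{0,\frac12,1\}$, equal to $1$ minus the largest value of its attackers (with $\max\emptyset=0$). Taking the arguments of value $1$ is a bijection from complete labellings to complete extensions. Stable extensions correspond to labellings without the value $\frac12$ \cite{Caminada}.

A StrAF is a triple $\langle\A,\R,\s\rangle$, where $\langle\A,\R\rangle$ is an AF and $\s:\A\to\mathbb N$ gives the strengths, written in binary.

\begin{definition}[Operators and Defeat]
An \emph{operator} $\oplus$ maps non-empty finite lists of natural numbers to numbers. It must be symmetric and non-decreasing in each entry. It is \emph{tractable} if $\oplus(s_1,\dots,s_k)\geq s$ can be decided in polynomial time. A non-empty set $\{b_1,\dots,b_k\}$ of attackers of $a$ \emph{defeats} $a$ if $\oplus(\s(b_1),\dots,\s(b_k))\geq\s(a)$.
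\end{definition}

We need no other axiom on $\oplus$. The \emph{defeat function} $f_a$ has $f_a(E)=1$ iff some subset of $E$ defeats $a$. More generally, a \emph{defeat system} is a set $\A$ with a monotone function $f_a:2^{\A}\to\{0,1\}$, $f_a(\emptyset)=0$, for each $a\in\A$. This is a SETAF whose attacks are given implicitly.

\begin{definition}[Semantics]
In a defeat system, let $E^+=\{a\mid f_a(E)=1\}$. A set $E$ is \emph{conflict-free} if $E\cap E^+=\emptyset$, and it \emph{defends} $a$ if $f_a(\A\setminus E^+)=0$. A conflict-free set $E$ is
\begin{itemize}
\item \emph{admissible} if it defends its members, and \emph{preferred} if it is a maximal admissible set;
\item \emph{complete} if it consists of exactly the arguments that it defends;
\item \emph{stable} if $E^+=\A\setminus E$.
\end{itemize}
\end{definition}

The preferred extensions are the maximal complete ones \cite{Nielsen}. For a StrAF, these are the \emph{weak} semantics, as encoded in \cite{Bacquey}. The \emph{strong} admissible sets and stable extensions are the weak ones that contain no attack of $\R$. The strong preferred extensions are the maximal strong admissible sets.

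We identify $x\in\{0,1\}^n$ with a subset of $[n]=\{1,\dots,n\}$. We write $\bar x$ for its complement and $P_p(x)=x_1+\dots+x_p$ for its prefix sums.

\begin{definition}[Regular Functions]
Write $x\preceq y$ if $P_p(x)\leq P_p(y)$ for all $p$. A function $f:\{0,1\}^n\to\{0,1\}$ is \emph{regular} if $x\preceq y$ implies $f(x)\leq f(y)$.
\end{definition}

Circuits use constants, NOT gates, and binary AND and OR gates. Their size is the number of gates, and they are \emph{monotone} if they have no NOT gate. The condition ``at least $c$ of $N$ bits are $1$'' has explicit monotone circuits of size polynomial in $N$.

\begin{definition}[Evaluators and Oracle Circuits]
An \emph{evaluator} of $f:\{0,1\}^n\to\{0,1\}$ is a monotone function $F:\{0,1\}^{2n}\to\{0,1\}$ with $F(z,\bar z)=f(z)$ for all $z$. An \emph{oracle circuit} $C$ is a monotone circuit that may also contain \emph{oracle gates} with $2n$ inputs, each counted as one gate. We write $C[F]$ for the circuit in which these gates compute $F$.
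\end{definition}

By De Morgan's laws, a circuit of size $s$ can be simulated by a monotone circuit of size $2s$ that receives the inputs together with their negations, and computes every gate together with its negation. So any circuit for $f$ yields an evaluator of $f$. The difficulty is that a monotone circuit with input $x$ has no access to $\bar x$.

\section{Compiling Accrual into Dung's Frameworks}
We first identify the defeat functions of StrAFs. Then we relate translations into AFs to monotone circuits.

\subsection{Properties of Defeat Functions}
List the attackers $b_1,\dots,b_n$ of an argument $a$ by non-increasing strength, and view $f_a$ as a function on $\{0,1\}^n$.

\begin{proposition}\label{prop:regular}
Every defeat function of a StrAF is regular. For a fixed tractable operator, a circuit for it can be built in polynomial time. Conversely, every regular $f$ that vanishes on sets of size at most $1$ is a defeat function, for an operator with $\oplus(s)=s$ for all $s$.
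\end{proposition}
\begin{proof}
We have $x\preceq y$ iff $|x|\leq|y|$ and, for each $k\leq|x|$, the $k$-th element of $y$ comes no later than the $k$-th element of $x$. In that case the $k$ strongest members of $y$ are, term by term, at least as strong as any $k$ members of $x$. So $f_a$ is regular. Taking $y=x$ shows that $f_a(x)=1$ iff, for some $k$, the $k$ strongest members of $x$ defeat $a$. This takes at most $n$ comparisons involving $\oplus$.

For the converse, let $\s(b_i)=n+1-i$ and $\s(a)=n+1$. Call a list $X$ \emph{winning} if, for some $x$ with $f(x)=1$, the strengths of the members of $x$ can be matched to distinct entries of $X$ that are at least as large. Put $\oplus(X)=\max(\max X,n+1)$ if $X$ is winning, and $\oplus(X)=\max X$ otherwise. This is an operator, and no list of length $1$ is winning. By regularity, the strengths of a set $y$ form a winning list iff $f(y)=1$.
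\end{proof}

\begin{example}
Diminishing returns are expressed by the tractable operator $\oplus(s_1,\dots,s_k)=\sum_i s_i/i$, where $s_1\geq\dots\geq s_k$. With attackers of strengths $4,3,3,2$ and a target of strength $5$, we get $f_a=(x_1\wedge(x_2\vee x_3\vee x_4))\vee(x_2\wedge x_3\wedge x_4)$. Direct evaluation of $\oplus$ is not a monotone computation, since a new attacker lowers the contributions of the weaker ones.
\end{example}

\subsection{Compilation and Monotone Circuits}

\begin{definition}[Compilation]\label{def:compile}
An AF whose arguments include $\A$ \emph{compiles} a defeat system on $\A$ if $E\mapsto E\cap\A$ is an isomorphism between their sets of complete extensions, ordered by inclusion.
\end{definition}

A compilation therefore also matches the preferred extensions, and the least complete extensions. The next proposition uses the familiar simulation of gates by attacks (see, e.g., \cite{Brewka}).

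\begin{proposition}\label{prop:toAF}
Given monotone circuits of total size $s$ for the functions $f_a$ of a defeat system, one can build in polynomial time an AF of size $O(|\A|+s)$ that compiles it. The same correspondence matches the stable extensions.
\end{proposition}
\begin{proof}
Represent each input variable by the corresponding argument of $\A$, and each gate by a new argument. An argument attacked only by $p$ has value $1-p$, and one attacked only by $p$ and $p'$ has value $1-\max(p,p')$. An unattacked argument has value $1$. So $O(1)$ auxiliary arguments per gate, arranged acyclically, force AND gates to compute $\min$, OR gates to compute $\max$, and constants to have their values. Let the output of the circuit for $f_a$ be the only attacker of $a$.

A complete labelling is determined by its values on $\A$. Let $E$ and $O$ be the sets of arguments of $\A$ with values $1$ and $0$. Since $\min$ and $\max$ commute with thresholding, the attacker of $a$ has value $1$ iff $f_a(E)=1$, and value $0$ iff $f_a(\A\setminus O)=0$. Complete labellings thus correspond to disjoint pairs $(E,O)$ with
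\[
O=E^+\qquad\text{and}\qquad E=\{a\mid f_a(\A\setminus O)=0\},
\]
that is, to complete extensions $E$ of the system.

If $E\subseteq E'$, then $E^+\subseteq E'^+$. By induction along the acyclic part, every auxiliary argument with value $0$ or $1$ under $E$ has the same value under $E'$. So the bijection preserves inclusion in both directions. Finally, the value $\frac12$ is absent iff it is absent from $\A$, that is, iff $E^+=\A\setminus E$.
\end{proof}

Monotonicity cannot be avoided. For a monotone $f$ on $n$ variables with $f(\emptyset)=0$, let $D_f$ be the system on $\{a,b_1,c_1,\dots,b_n,c_n\}$ in which $b_i$ and $c_i$ defeat each other, and $f_a$ is $f$ applied to $b_1,\dots,b_n$. If $f$ is a defeat function for an operator with $\oplus(s)=s$, then $D_f$ is a StrAF: give $c_i$ the strength of $b_i$.

\begin{proposition}\label{prop:fromAF}
If an AF with $N$ arguments compiles $D_f$, then $f$ has a monotone circuit of size $O(N^3)$. In particular, there are polynomial-time monotone functions $f$ for which every compilation of $D_f$ has $2^{n^{\Omega(1)}}$ arguments.
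\end{proposition}
\begin{proof}
For $T\subseteq[n]$, let $E_T$ consist of the $c_i$ with $i\in T$, together with $a$ if $f([n]\setminus T)=0$. This is the least complete extension of $D_f$ containing these $c_i$. It is therefore the least upper bound of the extensions $E_{\{i\}}$, $i\in T$.

Let $E'_T$ be the corresponding extension of the AF. By the isomorphism, $E'_T$ is the least complete extension containing $X=\bigcup_{i\in T}E'_{\{i\}}$. The set $X$ is a conflict-free union of admissible sets, so it is admissible. By Dung's Fundamental Lemma, we reach $E'_T$ from $X$ by replacing the current set, $N$ times, with the set of arguments that it defends.

Each replacement is a monotone circuit of size $O(N^2)$, and so is the map $T\mapsto X$. Testing whether $a\in E'_T$ thus gives a monotone circuit of size $O(N^3)$ for $T\mapsto 1-f([n]\setminus T)$. Exchanging AND with OR, and $0$ with $1$, gives one for $f$. The last claim follows from Tardos's polynomial-time monotone functions of monotone circuit size $2^{n^{\Omega(1)}}$ \cite{Tardos}.
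\end{proof}

\section{Complexity and Algorithms}
We now show that regularity rules out this exponential cost. We give the construction, prove a matching black-box lower bound, and draw the consequences.

\subsection{Eliminating Negation}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $n\geq2$ one can construct, in time $2^{O(\log^3 n)}$, an oracle circuit $C_n$ such that $C_n[F]$ computes $f$ for every regular $f$ on $n$ variables and every evaluator $F$ of $f$. In particular, a regular function with a circuit of size $s\geq1$ has a monotone circuit of size $2^{O(\log^3 n)}s$.
\end{theorem}

Appending dummy variables preserves regularity, so we assume $n=2^h$. We describe $C_n$ as a debate, in the manner of Karchmer and Wigderson \cite{KW}. Two players make claims about the input $x$. If the opponent claims larger prefix sums than the proponent, the difference leaves room for rounding. A referee uses this room to find rounded counts on whose \emph{total} the players agree. Once this total is known, the rounded counts can be negated by Berkowitz's method \cite{Berkowitz}. We round counts over dyadic blocks, as in the tree mechanism for private prefix sums \cite{Dwork,Chan}, and we shift before rounding, as in \cite{SaksZhou}.

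\paragraph{Rules of the Debate}
A \emph{test} is a Boolean function of the form $[\,|x\cap I|\geq c\,]$, where $I$ is an interval. A \emph{counter} is a sum of at most $n^3$ tests, with repetitions allowed. For instance, $P_p$ is a sum of $p$ tests. For every counter $\varphi$ and integer $\alpha$, the function $[\varphi(x)\geq\alpha]$ has a monotone circuit of size $n^{O(1)}$.

The referee sees neither $x$ nor $f$. When it \emph{asks} a counter $\varphi$, the proponent answers an integer $\alpha$ and the opponent answers an integer $\beta$. Both lie between $0$ and the number of tests of $\varphi$. The \emph{gap} of $\varphi$ is $\beta-\alpha$. If a counter is an integer linear combination of counters whose answers are known, the referee may \emph{deduce} its answers by taking the same combination.

A player is \emph{truthful} if all his answers are the actual values at $x$. His deduced answers are then correct too. The other player's answers may be arbitrary, and even inconsistent.

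The debate ends with a \emph{verdict}, which is an oracle circuit evaluated at $x$. One rule applies throughout:
\begin{description}
\item[(Stop)] If an asked or deduced counter $\varphi$ has answers $\alpha>\beta$, the debate ends with the verdict $[\varphi(x)\geq\alpha]$.
\end{description}
In describing the rest of the debate, we may therefore assume that all gaps are non-negative.

\paragraph{Phase 1: Breakpoints}
Let $\varepsilon=1/(4h)$. The referee selects \emph{breakpoints} in $\{0,\dots,n\}$. For each breakpoint $p$ it stores answers $\alpha_p,\beta_p$ for $P_p$, with gap $d_p$. It starts from the breakpoint $0$, with $\alpha_0=\beta_0=0$, and asks $P_n$. While the last breakpoint $j$ is smaller than $n$, it does the following.
\begin{itemize}
\item If $d_n\leq(1+\varepsilon)d_j$, it makes $n$ a breakpoint.
\item Otherwise, by binary search between $j$ and $n$, it finds $p\geq j$ with $d_p\leq(1+\varepsilon)d_j<d_{p+1}$. It makes $p$ and $p+1$ breakpoints (possibly $p=j$), and forgets the other answers obtained in the search.
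\end{itemize}
In the second case the gap at the last breakpoint rises to an integer greater than $(1+\varepsilon)d_j$. These gaps are at most $n$, so there are $O(h^2)$ breakpoints and $O(h^3)$ questions.

A \emph{segment} is an interval $(j,j']$ between consecutive breakpoints with $j'-j\geq2$. Every segment satisfies $d_{j'}-d_j\leq\varepsilon d_j$. Its \emph{modulus} $q$ is the largest power of $2$ that is at most $1+d_j/h$. Then $q$ divides $n$, and $q>d_j/(2h)$. Hence
\begin{equation}\label{eq:modulus}
h(q-1)\leq d_j\qquad\text{and}\qquad d_{j'}-d_j\leq q/2.
\end{equation}

\paragraph{Phase 2: Shifts}
For each segment and each $\ell\in\{0,\dots,h-1\}$, cut the segment from left to right into \emph{blocks} of length $2^\ell$, the last one possibly shorter. We call this partition, indexed by the segment and by $\ell$, a \emph{row}. There are $M=O(h^3)$ rows.

Let $\rho$ be a row of a segment $(j,j']$ with modulus $q$. For a block $I$ of $\rho$ and a \emph{shift} $r\in\{0,\dots,n-1\}$, put
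\[
c_{I,r}(x)=\left\lfloor\frac{|x\cap I|+(r\bmod q)}{q}\right\rfloor,
\qquad H_{\rho,r}=\sum_{I\in\rho}c_{I,r}.
\]
The function $c_{I,r}$ is the sum of the tests $[\,|x\cap I|\geq iq-(r\bmod q)\,]$ for $1\leq i\leq|I|$. So $H_{\rho,r}$ is a counter with $j'-j$ tests. Since $\sum_{r=0}^{q-1}\lfloor(e+r)/q\rfloor=e$ for every integer $e$,
\begin{equation}\label{eq:average}
\sum_{r=0}^{n-1}H_{\rho,r}=\frac nq\,(P_{j'}-P_j).
\end{equation}
For a set $U$ of rows and an interval $J$ of shifts, let $G_{U,J}=\sum_{\rho\in U}\sum_{r\in J}H_{\rho,r}$. This is a counter with at most $hn^2$ tests. The referee assigns a shift $r_\rho$ to each row by Algorithm~\ref{alg:shifts}.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $U\gets$ the set of all rows; $\tau\gets0$
\WHILE{$U\neq\emptyset$}
\STATE $J\gets\{0,\dots,n-1\}$; deduce the answers for $G_{U,J}$ from \eqref{eq:average}
\WHILE{$|J|>1$}
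\STATE split $J$ into halves $J_1,J_2$; ask $G_{U,J_1}$ and deduce $G_{U,J_2}$
\STATE $J\gets$ the half with the smaller gap ($J_1$ in case of a tie)
\ENDWHILE
\STATE with $J=\{r\}$, ask $H_{\rho,r}$ in turn for each $\rho\in U$ but the last, and deduce the last from $G_{U,J}$
\STATE for each such $\rho$ with gap $0$, set $r_\rho\gets r$ and add the common answer to $\tau$
\STATE remove these rows from $U$
\ENDWHILE
\end{algorithmic}
\caption{Choose the shifts}\label{alg:shifts}
\end{algorithm}

Let $K=\sum_\rho H_{\rho,r_\rho}$, a counter with at most $hn$ tests.

\begin{lemma}\label{lem:resources}
The two phases use $O(h^3)$ questions, and the referee keeps $O(h^3)$ bits between questions. If both phases finish and at least one player is truthful, then $K(x)=\tau$.
\end{lemma}
\begin{proof}
By \eqref{eq:modulus} and \eqref{eq:average}, the gap of $G_{U,J}$ on line 3 is at most $|U||J|/2$. Halving $J$ preserves this inequality. On line 8 the gaps are thus non-negative integers with sum at most $|U|/2$, so at least half of them are $0$. Hence $|U|$ at least halves in each round. There are $O(\log(M+2))$ rounds, and the sizes of $U$ sum to at most $2M$. This bounds the number of questions.

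The breakpoints and their answers take $O(h^2)\cdot O(h)$ bits. For each round the referee stores $r$, and one bit for each row then in $U$, saying whether that row was removed. This takes $O(h\log(M+2)+M)$ bits, and it determines $U$ and all the $r_\rho$. Lines 8 and 9 are carried out together, one row at a time, using running sums. So only $O(1)$ further integers are needed, each of absolute value $n^{O(1)}$.

Finally, each number added to $\tau$ is an answer of both players. It is correct if either player is truthful.
\end{proof}

\paragraph{The Final Verdict}
If both phases finish, we define estimates $B_0,\dots,B_n$ of the prefix sums. At a breakpoint $p$, let $B_p=\alpha_p$. Any other $p$ lies inside a segment $(j,j']$, say of modulus $q$. The binary expansion of $p-j$, read from its largest term, splits $(j,p]$ into at most $h$ blocks from distinct rows. For a block $I$ taken from row $\rho$, put
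\[
e_I=q\,c_{I,r_\rho}(x)+q-1-(r_\rho\bmod q),
\quad\text{so that}\quad |x\cap I|\leq e_I\leq|x\cap I|+q-1.
\]
Let $B_p=\alpha_j+\sum_I e_I$, summing over these blocks. By \eqref{eq:modulus},
\begin{equation}\label{eq:sandwich}
\alpha_j+P_p(x)-P_j(x)\;\leq\;B_p\;\leq\;\beta_j+P_p(x)-P_j(x).
\end{equation}
Define $z\in\{0,1\}^n$ by
\begin{equation}\label{eq:z}
P_p(z)=\min_{0\leq p'\leq n}\bigl(B_{p'}+\max(p-p',0)\bigr).
\end{equation}
This is a valid sequence of prefix sums. It starts at $0$, because $B_0=0$ and all $B_{p'}\geq0$. Each term of the minimum grows by $0$ or $1$ when $p$ grows by $1$, and so does the minimum.

Let $t_1,\dots,t_N$ be the tests of $K$. With the referee's memory fixed, $z$ is computed from $t_1(x),\dots,t_N(x)$ by a circuit of size $n^{O(1)}$. So $z$ and $\bar z$ are computed by a monotone circuit of size $n^{O(1)}$ from the $t_i$ and their negations. Whenever $K(x)=\tau$, we have
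\[
\neg t_i(x)=\Bigl[\,\sum_{i'\neq i}t_{i'}(x)\geq\tau\Bigr].
\]
Replace each negation by the right-hand side. This gives a monotone circuit in $x$ that outputs $(z,\bar z)$ whenever $K(x)=\tau$. The final verdict is one oracle gate applied to these outputs.

\begin{lemma}\label{lem:sound}
Let $f$ be regular, and let the oracle gates compute an evaluator of $f$. If $f(x)=1$ and the proponent is truthful, the verdict is $1$. If $f(x)=0$ and the opponent is truthful, the verdict is $0$.
\end{lemma}
\begin{proof}
Suppose that the debate ends by (Stop). A truthful proponent has $\varphi(x)=\alpha$, and a truthful opponent has $\varphi(x)=\beta<\alpha$. The verdict is as claimed.

Otherwise $K(x)=\tau$ by Lemma~\ref{lem:resources}, so the verdict is $f(z)$. If the proponent is truthful, then $\alpha_j=P_j(x)$ at all breakpoints, and \eqref{eq:sandwich} gives $B_p\geq P_p(x)$ for all $p$. Since $P_p(x)\leq P_{p'}(x)+\max(p-p',0)$, equation \eqref{eq:z} gives $x\preceq z$. Hence $f(z)\geq f(x)$.

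If the opponent is truthful, then $\alpha_j\leq\beta_j=P_j(x)$ at all breakpoints, and \eqref{eq:sandwich} gives $B_p\leq P_p(x)$ for all $p$. Since $P_p(z)\leq B_p$, we get $z\preceq x$. Hence $f(z)\leq f(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A \emph{configuration} consists of the referee's memory and the number of questions asked so far. By Lemma~\ref{lem:resources} there are $2^{O(h^3)}$ configurations. Their transitions form an acyclic graph and are computable in polynomial time. For a final configuration $\gamma$, let $W_\gamma$ be its verdict. For any other, let
\[
W_\gamma=\bigvee_\alpha\bigwedge_\beta W_{\mathrm{next}(\gamma,\alpha,\beta)},
\]
where $\alpha,\beta$ range over the answers to the next question. The circuit $C_n$ outputs $W_\gamma$ for the initial configuration. Each configuration contributes $n^{O(1)}$ gates.

Suppose that $f(x)=1$. By Lemma~\ref{lem:sound} and backward induction, $W_\gamma(x)=1$ at every configuration reachable with a truthful proponent. Likewise, if $f(x)=0$, then $W_\gamma(x)=0$ at every configuration reachable with a truthful opponent. So $C_n[F]$ computes $f$. For the last claim, replace each oracle gate by an evaluator of size $2s$.
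\end{proof}

\subsection{Optimality of the Exponent}
Every Boolean function $f$, monotone or not, has the evaluator
\[
\hat f(z,z')=\begin{cases}1&\text{if }|z|+|z'|>n,\\ f(z)&\text{if }z'=\bar z,\\ 0&\text{otherwise.}\end{cases}
\]
In the middle case we say that the gate \emph{consults} $z$. One $\hat f$ gate and $n$ NOT gates compute $f$. We show that without NOT gates, the exponent of Theorem~\ref{thm:upper} is necessary, even if the circuit is chosen after $f$.

\begin{theorem}\label{thm:lower}
For all large $n$ there is a regular $f$ on $n$ variables, vanishing on sets of size at most $1$, such that every oracle circuit $C$ with $C[\hat f]=f$ has size $2^{\Omega(\log^3 n)}$.
\end{theorem}

As in lower bounds for local monotonicity filters \cite{Bhatt,Awasthi}, we show that certain runs on comparable inputs must consult a common point. We then bound the number of pairs of inputs that one point can serve. This second step is close in spirit to recent lower bounds for private prefix sums \cite{BDL,HL}, although we use no result from these papers.

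Assume that $n$ is large, and put
\[
k=\lfloor(\log n)/12\rfloor,\quad m=3^k,\quad\theta=\lfloor k/400\rfloor,\quad t=\theta k,\quad s_0=e^{tk/200}=2^{\Theta(\log^3 n)}.
\]
Let $\U$ and $\V$ be the sets of strings in $\{0,1\}^m$ with $(m-1)/2$ and $(m+1)/2$ ones. Join $u\in\U$ to $v\in\V$ if $u\subset v$. This bipartite graph has $|\U|=|\V|$, and every vertex has degree $\Delta=(m+1)/2$. For $c\in\V$, let $\Gamma_c$ be the subgraph induced by the strings $w$ with $|P_p(w)-P_p(c)|\leq\theta+2$ for all $p$.

\begin{lemma}\label{lem:tube}
The bipartite adjacency matrix of $\Gamma_c$ has operator norm at most $\lambda=3me^{-k/144}$.
\end{lemma}
\begin{proof}
Split $[m]$ recursively into thirds, which gives a ternary tree of intervals of depth $k$. For a vertex $w$ of $\Gamma_c$ and a node $I$, let
\[
\hgt(w,I)=\max_{p\in I}\bigl(P_p(w)-P_p(c)\bigr).
\]
An inner node is \emph{tilted} for $w$ if its left and right thirds have different heights. Let $T(w,j)$ be the number of tilted ancestors of the leaf $j$.

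Descend from the root to a uniformly random leaf. The height never increases. At a tilted node it drops by at least $1$ with probability at least $1/3$, so the expectation of $2^{\hgt}$ is multiplied by at most $5/6$. Thus $2^{\hgt}\cdot(6/5)^{\text{number of tilted nodes passed}}$ is a supermartingale. Heights lie in an interval of length $2\theta+4\leq k/100$, so
\[
\frac1m\sum_{j}(6/5)^{T(w,j)}\leq2^{k/100}.
\]
By Markov's inequality, at most $m\,2^{k/100}(5/6)^{k/8}\leq me^{-k/72}$ leaves have $T(w,j)\geq k/8$.

Let $\mu(j)$ be the number of ancestors of $j$ that have $j$ in their middle third. For a random leaf it is binomial with parameters $k$ and $1/3$. By Hoeffding's inequality, at most $me^{-k/72}$ leaves have $\mu(j)<k/4$.

Now take an edge $v=u\cup\{j\}$ of $\Gamma_c$, and a node with $j$ in its middle third. Passing from $u$ to $v$ leaves the height of the left third unchanged, and raises that of the right third by $1$. So the node is tilted for $u$ or for $v$. Hence $T(u,j)+T(v,j)\geq\mu(j)$.

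We can therefore partition the edges into three classes, satisfying respectively $\mu(j)<k/4$, $T(u,j)\geq k/8$ and $T(v,j)\geq k/8$. In each class, degrees are at most $me^{-k/72}$ on one side and at most $m$ on the other. A non-negative matrix with row sums at most $d$ and column sums at most $d'$ has norm at most $\sqrt{dd'}$. Adding the three bounds proves the lemma.
\end{proof}

\paragraph{Combining $t$ Copies}
Define $D_1=0$, $\omega_i=\lfloor D_i/\theta\rfloor+1$ and $D_{i+1}=D_i+2\omega_i$. Then $D_i\leq\theta\omega_i$. Also $D_{i+1}+\theta\leq(1+2/\theta)(D_i+\theta)$, so $D_{t+1}\leq\theta e^{2k}$.

For $w=(w_1,\dots,w_t)\in\U^t\cup\V^t$, the string $\enc(w)$ consists of $t$ groups. Group $i$ is $w_i$ followed by its reversal, with every letter repeated $\omega_i$ times. The total length is
\[
mD_{t+1}\leq\theta(3e^2)^k\leq64^k\leq\sqrt n.
\]
In particular $|\U^t\cup\V^t|\leq2^{\sqrt n}$. Let $\nu=\lfloor n/8\rfloor$, and pad $\enc(w)$ with zeros to length $n-4\nu$. Call $u\in\U^t$ and $v\in\V^t$ \emph{adjacent} if $u_i\subset v_i$ for all $i$. In that case $\enc(u)\subset\enc(v)$.

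\begin{lemma}\label{lem:confine}
Let $u\in\U^t$ and $c\in\V^t$ satisfy $\enc(u)\preceq\enc(c)$. If $v$ is adjacent to $u$, then $(u_i,v_i)$ is an edge of $\Gamma_{c_i}$ for every $i$.
\end{lemma}
\begin{proof}
Let $\delta=P_p(c_i)-P_p(u_i)$. Before group $i$, the string $\enc(c)$ has exactly $D_i$ more ones than $\enc(u)$. After $p$ repeated letters of the group, its lead is $D_i+\omega_i\delta$. After $2m-p$ repeated letters, its lead is $D_i+\omega_i(2-\delta)$. Both leads are non-negative, so $-\theta\leq\delta\leq\theta+2$. Replacing $u_i$ by $v_i$ lowers $\delta$ by $0$ or $1$.
\end{proof}

\paragraph{The Hard Functions}
On strings of length $n-4\nu$, let $g_0(z)=0$ iff $z\preceq\enc(c)$ for some $c\in\V^t$. For $u\in\U^t$, let $g_u(z)=g_0(z)\vee[\enc(u)\preceq z]$. All these functions are regular. We call the elements of $\{0\}\cup\U^t$ \emph{labels}. There are at most $2^{\sqrt n}$ of them.

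For $y\in\{0,1\}^{4\nu}$, let $\rk(y)=\sum_pP_p(y)$. A \emph{tag} is a concatenation of $\nu$ words from $\{1001,0110\}$. All $2^\nu$ tags have rank $4\nu^2+\nu$. Given an assignment $\sigma$ of labels to tags, define
\[
f_\sigma(yz)=\begin{cases}1&\text{if }\rk(y)>4\nu^2+\nu,\\ g_{\sigma(y)}(z)&\text{if $y$ is a tag,}\\ 0&\text{otherwise.}\end{cases}
\]
If $yz\preceq y'z'$, then either $\rk(y)<\rk(y')$, or $y=y'$ and $z\preceq z'$. So $f_\sigma$ is regular. It vanishes on sets of size at most $1$, since these have $\rk(y)\leq4\nu$.

\begin{lemma}\label{lem:local}
Let $C$ be an oracle circuit of size $s<s_0$. Fix a tag $y$ and the labels of all other tags. For some label $\sigma(y)$, the circuit $C[\hat f_\sigma]$ differs from $f_\sigma$ on an input $y\enc(w)$ with $w\in\U^t\cup\V^t$.
\end{lemma}
\begin{proof}
Suppose not. For $u\in\U^t$, run $C$ on $y\enc(u)$ with $\sigma(y)=u$. The output is $1$. For $v\in\V^t$, run $C$ on $y\enc(v)$ with $\sigma(y)=0$. The output is $0$. Let $Q(u)$ and $Q(v)$ be the sets of $z$ such that $yz$ is consulted in these runs. Each has size at most $s$.

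Let $u,v$ be adjacent. We claim that $g_u$ and $g_0$ differ somewhere on $Q(u)\cap Q(v)$. Otherwise, define $f'(yz)=g_u(z)$ for $z\in Q(u)$ and $f'(yz)=g_0(z)$ for all other $z$. Let $f'$ agree with $f_\sigma$ on inputs that do not start with $y$. By induction on the gates, both runs are unchanged when the oracle is $\hat f'$. But $C[\hat f']$ is a monotone function and $\enc(u)\subset\enc(v)$, a contradiction.

For each $z$ with $g_0(z)=0$, fix $c^z\in\V^t$ with $z\preceq\enc(c^z)$. Let $X_z=\{u\mid z\in Q(u)\}$ and $Y_z=\{v\mid z\in Q(v)\}$. By the claim, every adjacent pair $(u,v)$ lies in $X_z\times Y_z$ for some $z$ with $\enc(u)\preceq z\preceq\enc(c^z)$. By Lemma~\ref{lem:confine}, it is then an edge of the tensor product of the graphs $\Gamma_{c^z_i}$, $1\leq i\leq t$.

By Lemma~\ref{lem:tube}, the matrix of this product has norm at most $\lambda^t$. So the product has at most $\lambda^t\sqrt{|X_z||Y_z|}$ edges between $X_z$ and $Y_z$. Both $\sum_z|X_z|$ and $\sum_z|Y_z|$ are at most $s|\U|^t$. Counting adjacent pairs and applying Cauchy--Schwarz gives
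\[
|\U|^t\Delta^t\leq\lambda^t\sum_z\sqrt{|X_z||Y_z|}\leq\lambda^t s|\U|^t.
\]
Hence $s\geq(\Delta/\lambda)^t\geq(e^{k/144}/6)^t\geq s_0$ for large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the labels independently and uniformly. Fix an oracle circuit $C$ of size less than $s_0$. We reveal the labels in stages.

In each stage, pick a tag $y$ whose label is still hidden. For each possible label of $y$ and each $w\in\U^t\cup\V^t$, simulate $C$ on $y\enc(w)$. Reveal the label of another tag whenever a point starting with that tag is consulted. This reveals at most $s_02^{2\sqrt n}$ labels, and it determines the outcomes of all these simulations. By Lemma~\ref{lem:local}, some label of $y$ makes $C$ err. The actual label of $y$ is still uniform, and we now reveal it. Conditionally on the past, the stage exhibits an error with probability at least $2^{-\sqrt n}$.

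We can perform at least $\lfloor2^\nu/(s_02^{2\sqrt n}+1)\rfloor=2^{\Omega(n)}$ stages. So $C[\hat f_\sigma]=f_\sigma$ with probability at most $\exp(-2^{\Omega(n)})$. The number of oracle circuits of size less than $s_0$ is $2^{O(ns_0\log s_0)}=\exp(2^{O(\log^3 n)})$. By the union bound, there is a $\sigma$ for which all of them fail.
\end{proof}

By Proposition~\ref{prop:regular}, this $f$ is the defeat function of a StrAF. Its operator need not be tractable, and the theorem does not bound the size of compilations for any tractable operator. It shows that a general improvement of the exponent would have to look inside the evaluator.

\subsection{Consequences}

\begin{theorem}[Compilation of StrAFs]\label{thm:straf}
Fix a tractable operator. Given a StrAF of description length $L$ in which each argument has at most $n\geq2$ attackers, one can compute in time $2^{O(\log^3 n)}L^{O(1)}$:
\begin{enumerate}
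\item an AF that compiles it under the weak semantics, and whose stable extensions correspond to its weak stable extensions;
\item an AF whose preferred extensions correspond to its strong preferred extensions;
\item an AF whose stable extensions correspond to its strong stable extensions.
\end{enumerate}
Each correspondence is the bijection $E\mapsto E\cap\A$.
\end{theorem}
\begin{proof}
Item 1 follows from Proposition~\ref{prop:regular}, Theorem~\ref{thm:upper} and Proposition~\ref{prop:toAF}. For the other items we modify the defeat system before applying Proposition~\ref{prop:toAF}. The modifications add $L^{O(1)}$ monotone gates.

For item 2, give each $a\in\A$ a twin $a^*$ and two self-defeating guards. The first guard defeats $a$ and is defeated by $a^*$. The second defeats $a^*$ and is defeated by $a$. For $(a,b)\in\R$, let $a^*$ and $b^*$ defeat each other. An admissible set contains no guard, and it contains $a$ iff it contains $a^*$. So it has the form $E\cup E^*$ with $E\subseteq\A$. Such a set is conflict-free iff $E$ contains no attack. It always defends its twins, and it defends $a\in E$ iff $E$ does so in the StrAF. The admissible sets are thus exactly the sets $E\cup E^*$ with $E$ strong admissible, and the maximal ones correspond.

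For item 3, add for each $(a,b)\in\R$ an argument $c$ whose only minimal defeating set is $\{a,b,c\}$. A stable extension containing $a$ and $b$ would contain $c$ iff it does not, so there is none. Every other stable extension must contain $c$. The stable extensions are thus the strong stable extensions of the StrAF, enlarged by all new arguments.
\end{proof}

The strong complete semantics of \cite{Bacquey} admits no compilation in the sense of Definition~\ref{def:compile}. Take $\oplus=\sum$ and a single attack from $a$ to $b$, with $\s(a)=1$ and $\s(b)=2$. The strong complete extensions are $\{a\}$ and $\{b\}$, whereas every AF has a least complete extension.

Table~\ref{tab:summary} collects the bounds for one argument with $n$ attackers.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|l}
Defeat rule & Monotone size & Source\\\hline
Sum of strengths & $n^{O(1)}$ & \cite{BW}\\
Any operator, defeat circuit of size $s$ & $2^{O(\log^3 n)}s$ & Theorem~\ref{thm:upper}\\
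Any operator, evaluator as an oracle gate & $2^{\Theta(\log^3 n)}$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
Polynomial-time collective attacks & $2^{n^{\Omega(1)}}$ & \cite{Tardos}
\end{tabular}
\caption{Worst-case monotone circuit size of defeat functions.}\label{tab:summary}
\end{table}

Our last consequence needs no assumption on the complexity of $f$. A \emph{perfect secret sharing scheme} for a monotone $f$ distributes shares of a secret bit to $n$ parties. A set $x$ of parties can recover the bit if $f(x)=1$, and learns nothing about it otherwise. A \emph{slice function} on $N$ variables equals $0$ below some Hamming weight and $1$ above it. Every slice function has a perfect scheme with shares of size $2^{O(\sqrt N\log N)}$ \cite{LVW,LV}.

\begin{proposition}[Hierarchical Secret Sharing]
Every non-constant regular function on $n$ variables has a perfect secret sharing scheme with shares of size $2^{O(\sqrt n\log^{3/2}n)}$.
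\end{proposition}
\begin{proof}
The debate of Section~\ref{sec:upper} has $O(\log^3 n)$ questions, each with $n^{O(1)}$ pairs of answers. Unfolding it expresses $f$ as a monotone formula of size $2^{O(\log^4 n)}$ in the verdicts. A (Stop) verdict is a threshold function of $n^{O(1)}$ tests.

Lemma~\ref{lem:sound} uses a final verdict only when $K(x)=\tau$. So we may replace it by a slice function of the $N=O(n\log n)$ tests of $K$ that takes the value $f(z)$ at weight $\tau$. Each test is itself a threshold function.

Schemes compose \cite{BL}: share the secret according to the outer function, then share every bit of each resulting share independently according to the corresponding inner function. Threshold functions, including AND and OR, have shares of logarithmic size \cite{Shamir}, and AND and OR need only one bit per input. Every path in our formula meets at most one slice function and two threshold functions other than AND and OR. The total size is therefore $2^{O(\log^4 n)}\cdot2^{O(\sqrt N\log N)}$.
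\end{proof}

\section{Conclusion}
Ranking attackers by strength restricts collective attacks severely. General polynomial-time collective attacks can require exponentially large compilations into Dung's frameworks. Accrual under any symmetric, non-decreasing, polynomial-time operator requires only quasi-polynomial ones. The reason is that negation saves at most a factor $2^{O(\log^3 n)}$ for regular functions, and this exponent is optimal relative to an oracle.

We have not settled whether some polynomial-time regular function requires superpolynomial monotone circuits, or whether some tractable operator requires superpolynomial compilations. By Theorem~\ref{thm:lower}, a polynomial upper bound for all regular functions cannot come from a black-box construction. Our construction is also too large for practical use. It would be useful to know which natural operators besides the sum admit polynomial compilations.

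\end{document}
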